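# The price of transitivity in semi-parametric inference from adaptively collected data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With adaptively collected data, asymptotically normal estimates of treatment contrasts are typically built one contrast at a time. They need not add up: the estimate of A versus C is not the sum of those for A versus B and B versus C. We determine the cost of deriving all pairwise comparisons from a single estimate in the adaptive partial linear model of Lin, Khamaru and Wainwright. Suppose that there are $K\ge4$ arms, that exploration may vanish, and that an error $\delta$ is allowed in the normal approximation. Then standard errors must grow by a factor of order $(\log K)^{3/2}/\delta$ in the worst case, and this factor always suffices. In particular, no single estimator is uniformly asymptotically normal for every contrast at the rates attainable separately. The upper bound uses Bourgain's embedding theorem, and the lower bound uses trials arranged on an expander. For procedures that report a covariance matrix, the cost on a given network of trials is governed by the network's Euclidean distortion.

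**Keywords.** Adaptive data collection, partial linear model, asymptotic normality, indirect comparisons, metric embeddings.

## 1 Introduction

A regression analysis usually ends with one estimate and one covariance matrix, from which a confidence interval for any contrast can be read off. This paper asks whether such a summary is still available when the data are collected adaptively.

We work in the partial linear model
$$
y_i=\langle x_i,\theta^*\rangle+h^*(z_i)+\varepsilon_i,\qquad x_i\in\{0,e_1,\dots,e_d\}, \tag{1}
$$
where both the arm $x_i$ and the covariate $z_i$ may depend on earlier observations. Lin, Khamaru and Wainwright [13] give two kinds of guarantee for this model.

Their Theorem 1 provides a vector estimator that becomes standard normal after multiplication by a random matrix. This gives a confidence ellipsoid. It does not in general give a normal limit for a fixed contrast, because the matrix depends on the noise. Their Theorem 2 provides a normal limit in any fixed direction, but it uses a different estimator for each direction.

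It is natural to ask whether one estimator can serve every direction. We show that it cannot do so without losing precision, and we determine the loss.

### 1.1 An example with four arms

Consider a control, two candidates and a newcomer. The first half of the experiment compares the control with the candidates. One candidate then advances, and the second half compares this finalist with the newcomer. Each half has its own unknown intercept. An arm that is not under comparison is still drawn with a small probability $\pi$.

The fixed-direction estimators have standard errors of order $n^{-1/2}$ for control versus finalist and for finalist versus newcomer. For control versus newcomer they use only the rare draws, and the standard error has order $(n\pi)^{-1/2}$.

A vector estimate that keeps the first two rates automatically has error of order $n^{-1/2}$ on the third comparison. It must therefore rely on the indirect route through the finalist. But the finalist may have advanced because its noise was favorable, and the intercept of the second half conceals whether this happened. The resulting bias is as large as the standard error. Theorem 1 makes this reasoning rigorous for arbitrary estimators, including randomized ones.

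### 1.2 Related work

#### 1.2.1 Normal limits under adaptive sampling

Online debiasing [6, 10] and adaptive linear estimating equations [22] yield vector statistics with normal limits. Khamaru et al. [10] explain why such limits do not directly give intervals for a fixed direction, and they construct estimators tailored to the direction. Hadad et al. [7] obtain a normal limit for each arm mean. To subtract two of their estimates, they assume that the ratio of the estimated variances converges.

More recent work treats scalar functionals of $M$-estimands [12] and designs that are stable in the direction of interest [21]. The lower bounds in [10, 11, 14] compare the error for one functional with its fixed-design standard error. They do not address whether separately valid estimates can be made to agree, and we know of no earlier bound on that cost.

#### 1.2.2 Selection bias and indirect comparisons

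The difficulty of estimating a selected mean is classical [1, 5]; see also [9] for impossibility results on non-differentiable functionals. In our problem the target is a fixed linear contrast, and selection affects only the route by which it is estimated. Combining pairwise estimates through a graph Laplacian is standard in network meta-analysis [19], and Algorithm 1 begins with that step.

#### 1.2.3 Added noise and metric embeddings

Noise has been used to mask selection bias in adaptive data analysis [20], and geometrically shaped Gaussian noise is used in differential privacy [17]. Our upper bounds combine these ideas with Bourgain's theorem [3]. The use of expanders as an obstruction to embedding is due to Linial, London and Rabinovich [15].

### 1.3 Contributions and organization

Theorem 1 shows that a single estimate loses a factor of order $1/\delta$ relative to the estimators of [13], even with four arms. Theorem 2 matches this in fixed dimension, for all directions at once. Theorems 3 and 4 identify the worst-case cost for pairwise comparisons as $(\log K)^{3/2}/\delta$. All four are finite-sample statements.

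Section 3 gives consequences for polynomially decaying exploration and for networks of a given shape. The proofs are in the Supplement.

**Notation.** We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. The constants $c,C>0$ are universal, while $C_K$ and $O_K(\cdot)$ may depend on $K$. For a finite metric $\rho$, the *Euclidean distortion* $c_2(\rho)$ is the least $D$ for which there are vectors $f_j$ with
$$
\rho(j,k)\le\|f_j-f_k\|_2\le D\rho(j,k)\quad\text{for all }j,k.
$$
For a connected graph $G$ with graph distance $d_G$, we put $c_2(G)=c_2(d_G)$.

## 2 Main results

### 2.1 Problem set-up

There are $K=d+1$ arms, labelled $0,\dots,d$. Put $e_0=0$ and $\theta_0^*=0$, write $x_i=e_{A_i}$, and let $\Delta_{jk}=\theta^*_j-\theta^*_k$.

Let $\mathcal G_i$ be generated by the first $i-1$ observations and by $z_i\in[0,1]$. As in [13], the conditional law of $z_i$ given the past is unknown. The selection probabilities $p_{ij}=\mathbb P(A_i=j\mid\mathcal G_i)$ are known functions of $z_i$ and the past.

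We regard the pilot estimates of $(\theta^*,h^*)$ as fixed and subtract their fitted values from the responses, so that both pilots are zero. Let $\mathcal M_n$ be the set of instances of model (1) with $n$ rounds that satisfy the following conditions.

**(NOI)** Given $(\mathcal G_i,A_i)$, the noise $\varepsilon_i$ has mean zero, variance one and fourth moment at most a fixed $\nu\ge3$.

**(SEL)** All selection probabilities satisfy $p_{ij}\ge\pi$.

**(PIL)** We have $\|\theta^*\|_\infty\le r$ and $\|h^*\|_\infty\le r$, where $(n\pi)^{-1/2}\le r\le1/2$.

The exploration condition of [13] corresponds to $\pi\asymp n^{-2t}$ with $t<1/2$. The lower bound on $r$ says that the pilots are not assumed to be more accurate than forced exploration would make them.

#### 2.1.1 Tables of comparisons

A *table* assigns to each pair $j\ne k$ an estimate $D_{jk}=-D_{kj}$ and a standard error $s_{jk}=s_{kj}\in(0,\infty)$. Both may be arbitrary randomized functions of the data. The table is *$\delta$-calibrated* if
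$$
\sup_{P\in\mathcal M_n}\ \max_{j\ne k}\ \sup_{x\in\mathbb R}\ \Big|P\Big(\frac{D_{jk}-\Delta_{jk}}{s_{jk}}\le x\Big)-\Phi(x)\Big|\le\delta .
$$
It is *transitive* if $D_{jk}=\hat\theta_j-\hat\theta_k$ for a single estimate $\hat\theta$. A transitive table is a *Wald table* if also $s_{jk}^2=(e_j-e_k)^\top\hat V(e_j-e_k)$ for a positive semidefinite matrix $\hat V$. We denote the standard errors of a transitive table by $\hat s_{jk}$.

#### 2.1.2 The fixed-direction table

For each pair, fix in advance a *window* of rounds $I_{jk}\subseteq[n]$. Define
$$
\lambda_i^{jk}=\Big(\frac1{p_{ij}}+\frac1{p_{ik}}\Big)^{-1/2},\qquad
W_i^{jk}=\lambda_i^{jk}\Big(\frac{\mathbf 1\{A_i=j\}}{p_{ij}}-\frac{\mathbf 1\{A_i=k\}}{p_{ik}}\Big),
$$
and set
$$
D_{jk}=\frac{\sum_{i\in I_{jk}}W_i^{jk}y_i}{\sum_{i\in I_{jk}}\lambda_i^{jk}},\qquad
s_{jk}=\frac{|I_{jk}|^{1/2}}{\sum_{i\in I_{jk}}\lambda_i^{jk}}. \tag{2}
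$$
This is the one-step form of the fixed-direction estimator of [13], computed on the rounds $I_{jk}$, and it has the same standard error. The choice made in [13] is *full windows*, $I_{jk}=[n]$.

**Lemma 1.** *For the table (2), the statistics $T_{jk}=(D_{jk}-\Delta_{jk})/s_{jk}$ satisfy $\mathbb E T_{jk}^2\le2$. The table is $\delta_0$-calibrated with*
$$
\delta_0=C\Big\{\Big(\frac{\nu}{\pi\min_{j,k}|I_{jk}|}\Big)^{1/5}+r^{2/3}\Big\}.
$$

Thus, when the pilots are consistent and the windows are long, uniform asymptotic normality is available one pair at a time.

### 2.2 Guarantees for a fixed number of arms

#### 2.2.1 A lower bound

Throughout, we write
$$
\bar\delta=\delta+C_K\sqrt\pi
$$
for a sufficiently large constant $C_K$.

**Theorem 1.** *Let $K\ge4$ and $\bar\delta\le c$, and let $s_{jk}$ be the standard errors (2) with full windows. For every transitive $\delta$-calibrated table, there are an instance $P\in\mathcal M_n$ and a pair $(j,k)$ such that*
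$$
P\Big(\hat s_{jk}\ge\frac{c\sqrt{\log K}}{\bar\delta}\,s_{jk}\Big)\ge c.
$$
*The instance can be chosen with Gaussian noise, non-random selection probabilities and $s_{jk}=O_K(n^{-1/2})$.*

The proof is in Section A.1.

**Where the loss occurs.** The loss is suffered at a design that is not adaptive at all. It is forced by the requirement of validity at adaptive designs that produce nearly the same data.

If the matrices $\Sigma_i=\operatorname{Cov}(x_i\mid\mathcal G_i)$ were known to be non-random, there would be no loss. The unweighted $Z$-estimator would then have asymptotic covariance $(\sum_i\Sigma_i)^{-1}$, whose standard errors are at most those in (2).

**Known selection functions.** Every instance in the proof has the same known selection function. The adaptivity enters through the covariates, which the model of [13] permits.

#### 2.2.2 A matching estimator for all directions

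For a nonzero $u\in\mathbb R^d$, the fixed-direction standard error of [13] is
$$
s_u=\frac{\sqrt n}{\sum_{i=1}^n(u^\top\Sigma_i^{-1}u)^{-1/2}}.
$$

> **Algorithm 1: least-squares reconciliation**
>
> 1. Compute the table (2) with full windows.
> 2. Let $\bar\theta$ minimize $\sum_{j<k}(D_{jk}-\theta_j+\theta_k)^2/s_{jk}^2$ subject to $\theta_0=0$.
> 3. Set $L=\sum_{j<k}(e_j-e_k)(e_j-e_k)^\top/s_{jk}^2$ and $\hat V=(K/\delta)^2L^{-1}$.
> 4. Draw $\hat\theta\sim\mathcal N(\bar\theta,\hat V)$ and return $(\hat\theta,\hat V)$.

**Theorem 2.** *For every $\delta>0$, $P\in\mathcal M_n$ and $u\ne0$, the output of Algorithm 1 satisfies*
$$
\sup_x\Big|P\Big(\frac{\langle u,\hat\theta-\theta^*\rangle}{(u^\top\hat Vu)^{1/2}}\le x\Big)-\Phi(x)\Big|\le\delta,
\qquad
(u^\top\hat Vu)^{1/2}\le\frac K\delta\,s_u .
$$

The proof is in Section A.2. Adding noise is a crude way to obtain normality. Theorem 1 shows that no other method has a better dependence on $\delta$ in the range $\delta\gtrsim\sqrt\pi$.

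### 2.3 Sharp dependence on the number of arms

For pairwise comparisons, the factor $K$ can be reduced to a power of $\log K$. The following procedure accepts any table as input.

> **Algorithm 2: metric reconciliation**
>
> 1. Given a table $(D,s)$, let $\bar\theta$ minimize $\max_{j\ne k}|D_{jk}-\theta_j+\theta_k|/s_{jk}$ subject to $\theta_0=0$.
> 2. Let $\rho$ be the shortest-path metric on the arms, with edge lengths $s_{jk}$.
> 3. Find $f_0=0,f_1,\dots,f_d\in\mathbb R^d$ with $\rho(j,k)\le\|f_j-f_k\|_2\le c_2(\rho)\rho(j,k)$.
> 4. Put $\tau=3\sqrt{\log K}/\delta$ and draw $g\sim\mathcal N(0,I_d)$. Return $\hat\theta_j=\bar\theta_j+\tau\langle f_j,g\rangle$ and $\hat s_{jk}=\tau\|f_j-f_k\|_2$.

Step 1 is a linear program, and Step 3 is a semidefinite program [15].

**Theorem 3.** *If the input of Algorithm 2 is $\delta_0$-calibrated, then the output is a $(\delta+K^2\delta_0)$-calibrated Wald table. For every dataset and every pair,*
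$$
\frac{\hat s_{jk}}{s_{jk}}\le\frac{3\,c_2(\rho)\sqrt{\log K}}{\delta}\le\frac{C(\log K)^{3/2}}{\delta}.
$$

The proof is in Section A.3. None of the factors in this bound can be removed, even by procedures that report no covariance matrix.

**Theorem 4.** *Let $K\ge4$ and $\bar\delta\le c$. There are windows of size at least $n/C_K$ with the following property. For every transitive $\delta$-calibrated table, there are an instance $P\in\mathcal M_n$ and a pair $(j,k)$ such that*
$$
P\Big(\hat s_{jk}\ge\frac{c(\log K)^{3/2}}{\bar\delta}\,s_{jk}\Big)\ge c,
$$
*where $s_{jk}$ is given by (2).*

The proof is in Section A.4. The hard experiment consists of several trials, and the windows restrict a comparison to the trial in which it is made.

**The price of transitivity.** Let $n\to\infty$ with $\pi\to0$ and $r\to0$, and define
$$
\mathsf{Price}(K,\delta)=\sup_{(D,s)}\ \inf_{(\hat\theta,\hat s)}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal M_n}\ \max_{j\ne k}\ \mathbb E_P\Big[\frac{\hat s_{jk}}{s_{jk}}\Big].
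$$
The outer supremum is over sequences of tables whose calibration error tends to zero. The infimum is over sequences of transitive tables whose calibration error has limit superior at most $\delta$. Lemma 1 and Theorems 3 and 4 give
$$
\mathsf{Price}(K,\delta)\asymp\frac{(\log K)^{3/2}}{\delta}\qquad\text{for all }K\ge4\text{ and }0<\delta\le c,
$$
with universal constants.

## 3 Some consequences for specific designs

### 3.1 Polynomially decaying exploration

**Corollary 1.** *Fix $K\ge4$ and $t\in(0,1/2)$, let $\pi\asymp n^{-2t}$, and use full windows.*

*(a) If a sequence of transitive tables has calibration error tending to zero, then the ratios $\hat s_{jk}/s_{jk}$ are not uniformly bounded in probability.*

*(b) For calibration error $n^{-\alpha}$ with $0<\alpha\le t$, the smallest attainable value of $\sup_P\max_{j\ne k}\mathbb E_P[\hat s_{jk}/s_{jk}]$ has order $n^\alpha$.*

At $\alpha=t$, a contrast that can be estimated at rate $n^{-1/2}$ must be reported with a standard error of order $(n\pi)^{-1/2}$. This is the precision supplied by forced exploration alone.

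### 3.2 Networks of trials

The following designs place a copy of the example in Section 1.1 on each edge of a graph. They underlie all our lower bounds.

Let $G=(V,E)$ be a connected graph with $m\ge1$ edges, and orient each edge $a$ from $v_a$ to $w_a$. Choose $M\ge2$ with $|V|+mM\le K$. Each vertex is an arm, and one vertex is arm $0$. Each edge $a$ has $M$ further arms $(a,1),\dots,(a,M)$, called its *candidates*. Any remaining arms are never active.

Cut $[n]$ into $2m$ consecutive blocks whose lengths differ by at most one.

- The first $m$ blocks are *tournaments*. The active arms in tournament $a$ are $v_a$ and the candidates of $a$.
- The last $m$ blocks are *duels*. The active arms in duel $a$ are $w_a$ and one candidate $(a,\omega_a)$.

We call $\omega\in[M]^m$ the *schedule*. In every block, each inactive arm has probability $\pi$ and the active arms share the rest equally. The covariate $z_i$ encodes the block and, during the duels, the schedule. The selection probabilities are therefore one fixed function of $z_i$. The nuisance is constant on each block, and the noise is i.i.d. standard normal.

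For a pair consisting of a candidate of $a$ and an endpoint of $a$, the window is the union of tournament $a$ and duel $a$. All other windows are $[n]$.

**Corollary 2.** *Let $M=(8m)^4$ and $K=|V|+mM$, and suppose that $\bar\delta\le c$.*

*(a) Suppose that a $\delta$-calibrated Wald table satisfies $\hat s_{jk}\le\kappa s_{jk}$ almost surely, for all pairs and all the above designs on $G$. Then*
$$
\kappa\ge\frac{c\,c_2(G)\sqrt{\log K}}{\bar\delta}.
$$

*(b) On these designs, Algorithm 2 applied to the table (2) achieves $\kappa\le C\,c_2(G)\sqrt{\log K}/\delta$.*

Thus Algorithm 2 has the optimal order among Wald tables for every network shape. Known values of the distortion give the following prices as $\pi\to0$ and $r\to0$.

| Network | Order of the price |
|---|---|
| Path | $\sqrt{\log K}/\delta$ |
| Complete binary tree [4] | $\sqrt{\log K\,\log\log K}/\delta$ |
| Worst planar graph [16, 18] | $(\log K)/\delta$ |
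| Bounded-degree expander [3, 15] | $(\log K)^{3/2}/\delta$ |

## 4 Discussion

The use of a separate estimator for each direction in [13] is necessary. Under vanishing exploration, uniform normality, transitivity and the separately attainable precision cannot all hold together. Our randomized estimators serve to identify the exact trade-off.

In practice it may be better to give up one of the three requirements. For example, inequality (7) below gives conservative simultaneous intervals around a transitive estimate at a cost of only $\sqrt{\log K}$.

Several questions remain open.

- Our lower bounds do not cover three arms.
- For the particular table (2) with full windows, we locate the dependence on $K$ only between $\sqrt{\log K}$ and $(\log K)^{3/2}$.
- We do not claim that the factor $K$ in Theorem 2 is optimal.
- Our lower bounds use the fact that the covariate process is unknown. The price may be smaller when that process is fully specified.

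# Supplement

## A Proofs of the theorems

### A.1 Proof of Theorem 1

We first develop two bounds for the designs of Section 3.2 on a general graph. They will be used again for Theorem 4 and Corollary 2.

Put $N=n/\{2m(M+1)\}$, which is approximately the number of draws of a candidate in its tournament. Recall that $n\ge1/\pi$. As $\pi\to0$, formula (2) gives
$$
\sqrt N\,s_{v_a,(a,l)}\to2,\qquad
\sqrt N\,s_{(a,\omega_a),w_a}\to\sqrt{8/(M+1)}\le2. \tag{3}
$$
By taking $C_K$ large in the condition $\bar\delta\le c$, we may assume that both quantities are at most $3$.

**Selection rules.** Let $\beta\in[-r,r]^{d+2m}$ collect $\theta^*$ and the block intercepts. Form the $m\times M$ array whose $(a,l)$ entry is $\sqrt N$ times the average noise of candidate $(a,l)$ in tournament $a$. The entry is zero if the candidate is not drawn there.

A *rule* $q$ is a Markov kernel that chooses the schedule from this array. For fixed $\beta$, the array is a function of the tournament data. Hence each pair $(\beta,q)$ defines an instance in $\mathcal M_n$.

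Let $\mathbb P_q$ be the joint law of $\theta^*$ and the data when $\beta$ is uniform on its cube. Write $\mathbb P_0$ for this law when the schedule is uniform and independent of the array. Calibration is preserved under mixtures, so it holds under every $\mathbb P_q$.

**Hidden shifts.** A *hidden shift* is a random quadruple $(\zeta,\zeta',\omega,\psi)$ with the following properties:

- $\zeta$ and $\zeta'$ are each standard Gaussian $m\times M$ arrays;
- $\omega$ is uniform on $[M]^m$ and independent of $\zeta$;
- $\psi\in\mathbb R^V$ satisfies
$$
\zeta'_{a,\omega_a}-\zeta_{a,\omega_a}=\psi_{v_a}-\psi_{w_a}\quad\text{for every edge }a. \tag{4}
$$

The next lemma shows that the data can hardly reveal such a shift. It is proved in Section C.2.

**Lemma 2.** *Given a hidden shift, let $q$ be the conditional law of $\omega$ given $\zeta'$. On an extension of the probability space, there are parameters $\theta,\theta'$ and a dataset $X$ such that*
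$$
\theta'_v-\theta'_w=\theta_v-\theta_w+\frac{\psi_v-\psi_w}{\sqrt N}\qquad\text{for all }v,w\in V.
$$
*Moreover, the laws of $(\theta,X)$ and $(\theta',X)$ are within total variation distance $C_K\sqrt\pi$ of $\mathbb P_0$ and $\mathbb P_q$, respectively.*

Now fix a transitive $\delta$-calibrated table, and put $U_j=\sqrt N(\hat\theta_j-\theta_j^*)$.

#### A.1.1 A hidden shift forces a large error

**Lemma 3.** *Suppose that $\bar\delta\le1/200$. Let $v,w\in V$ and $b>0$. Suppose that for some hidden shift, $B=\psi_v-\psi_w$ satisfies $B\ge0$ almost surely and $\mathbb P(B\ge b)\ge1/3$. Then*
$$
\mathbb P_0\Big(\sqrt N\hat s_{vw}\ge\frac b{100\bar\delta}\Big)\ge0.15,\qquad
\mathbb P_0\Big(|U_v-U_w|\ge\frac b{2000\bar\delta}\Big)\ge0.1 .
$$

*Proof.* Apply the table to the dataset $X$ of Lemma 2. Let $T$ and $T'$ be the studentized errors for the pair $(v,w)$, centered using $\theta$ and $\theta'$ respectively. Both distribution functions are within $\bar\delta$ of $\Phi$, and
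$$
T'=T-\frac{B}{\sqrt N\hat s_{vw}}\le T.
$$
It follows that $\mathbb P(T'\le x<T)\le2\bar\delta$ for every $x$. Integrating over $x\in[-3,3]$ shows that the expected length of $[T',T)\cap[-3,3]$ is at most $12\bar\delta$.

This length is at least $100\bar\delta$ on the event
$$
\Big\{B\ge b,\quad |T|\le2,\quad \sqrt N\hat s_{vw}<\frac b{100\bar\delta}\Big\}.
$$
The event therefore has probability at most $0.12$. Also $\mathbb P(|T|>2)\le2\bar\Phi(2)+2\bar\delta\le0.056$. Passing to $\mathbb P_0$ costs at most $0.005$, so the first probability in the lemma is at least
$$
\tfrac13-0.12-0.056-0.005>0.15.
$$

Under $\mathbb P_0$, the studentized error has absolute value at most $1/20$ with probability at most $0.04+2\delta\le0.05$. The second claim follows. ∎

#### A.1.2 Transitivity forces a small error along edges

Fix $\eta\in[\bar\delta,1/200]$, and define $x_\eta$ by $2\bar\Phi(x_\eta)=\eta$. Consider the hypothesis that
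$$
P(\hat s_{jk}\ge\kappa s_{jk})<\eta \tag{5}
$$
for every $\beta$, every non-random schedule $\omega$, and every pair of the form $\{v_a,(a,\omega_a)\}$ or $\{(a,\omega_a),w_a\}$.

For each such pair, calibration shows that the studentized error exceeds $x_\eta$ in absolute value with probability at most $3\eta$. Together with (3) and (5), this gives $|U_j-U_k|<3x_\eta\kappa$ outside an event of probability $4\eta$.

Add the errors for the two pairs on edge $a$, and average over $(\beta,\omega)$. We obtain
$$
\mathbb P_0\big(|U_{v_a}-U_{w_a}|\ge6x_\eta\kappa\big)\le8\eta\qquad\text{for every edge }a. \tag{6}
$$

#### A.1.3 Completing the proof

Let $G$ be a single edge from $v$ to $w$, and take $M=K-2$. All windows then equal $[n]$.

Draw a standard Gaussian vector $\zeta\in\mathbb R^M$ and an independent uniform index $\omega$. Obtain $\zeta'$ by exchanging the largest entry of $\zeta$ with its entry at $\omega$. Given the set of values, the maximum of $\zeta'$ has a uniform position and the other entries are uniformly arranged. Thus $\zeta'$ is standard Gaussian.

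We obtain a hidden shift by setting
$$
\psi_w=0,\qquad \psi_v=B=\max_l\zeta_l-\zeta_\omega\ge0.
$$
We have $\mathbb P(B>0)\ge1/2$ for every $M\ge2$, and $B/\sqrt{2\log M}\to1$ in probability as $M\to\infty$. Hence Lemma 3 applies with $b=c\sqrt{\log K}$.

Take $\eta=1/200$ and $\kappa=b/(12000x_\eta\bar\delta)$. Then (6) contradicts the second claim of Lemma 3. So (5) fails for some instance with a non-random schedule and for one of the pairs in (3). This proves the theorem. ∎

### A.2 Proof of Theorem 2

**Calibration.** The normal equations give
$$
\bar\theta-\theta^*=L^{-1}\sum_{j<k}\frac{e_j-e_k}{s_{jk}}\,T_{jk}.
$$
Let $S=(\sum_{j<k}T_{jk}^2)^{1/2}$. By the Cauchy–Schwarz inequality,
$$
|\langle u,\bar\theta-\theta^*\rangle|\le(u^\top L^{-1}u)^{1/2}S,
$$
and Lemma 1 gives $\mathbb ES\le K$.

Given the data, the studentized error of $\hat\theta$ is therefore normal with variance one and with mean at most $\delta S/K$ in absolute value. Since $\Phi$ is $1$-Lipschitz, averaging over the data proves the first claim.

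**Precision.** It remains to show that $u^\top L^{-1}u\le s_u^2$. Put $u_0=-\sum_{j\ge1}u_j$. The identity $\Sigma_i^{-1}=\operatorname{diag}(1/p_{ij})+\mathbf 1\mathbf 1^\top/p_{i0}$ gives
$$
u^\top\Sigma_i^{-1}u=\sum_{j=0}^d\frac{u_j^2}{p_{ij}}.
$$

Define $\gamma_{jk}=u_j^+u_k^-/\sum_lu_l^+$. This array has row sums $u_j^+$ and column sums $u_k^-$. Consequently,
$$
u=\sum_{j,k}\gamma_{jk}(e_j-e_k),\qquad
u^\top\Sigma_i^{-1}u\ge\sum_{j\ne k}\frac{\gamma_{jk}^2}{(\lambda_i^{jk})^2}.
$$

The function $F(x)=(\sum_{j\ne k}\gamma_{jk}^2/x_{jk}^2)^{-1/2}$ is a multiple of a weighted power mean with exponent $-2$. It is concave and positively homogeneous, and hence superadditive. Thus
$$
\frac{\sqrt n}{s_u}\le\sum_iF(\lambda_i)\le F\Big(\sum_i\lambda_i\Big)=\sqrt n\Big(\sum_{j\ne k}\gamma_{jk}^2s_{jk}^2\Big)^{-1/2}.
$$

Finally, each unordered pair carries at most one nonzero $\gamma_{jk}$. Another application of Cauchy–Schwarz gives
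$$
u^\top L^{-1}u=\sum_{j\ne k}\gamma_{jk}(e_j-e_k)^\top L^{-1}u
\le\Big(\sum_{j\ne k}\gamma_{jk}^2s_{jk}^2\Big)^{1/2}(u^\top L^{-1}u)^{1/2}.
$$
The last two displays imply $u^\top L^{-1}u\le s_u^2$. ∎

### A.3 Proof of Theorem 3

Let $Z=\max_{j\ne k}|D_{jk}-\Delta_{jk}|/s_{jk}$. The true parameter has objective value $Z$ in Step 1. Hence $|\bar\theta_j-\bar\theta_k-\Delta_{jk}|\le2Zs_{jk}$ for every pair. Summing along a shortest path yields
$$
|\bar\theta_j-\bar\theta_k-\Delta_{jk}|\le2Z\rho(j,k). \tag{7}
$$

Given the input table, each studentized error of the output is therefore normal with variance one and with mean at most $2Z/\tau$ in absolute value. Its conditional distribution function is within $\min\{1,Z/\tau\}$ of $\Phi$.

A union bound gives $P(Z>x)\le K^2\bar\Phi(x)+K^2\delta_0$. Splitting the following integral at $x_0=2\sqrt{\log K}$, we find
$$
\mathbb E\min\{1,Z/\tau\}=\frac1\tau\int_0^\tau P(Z>x)\,dx
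\le\frac{x_0+1/(2x_0)}\tau+K^2\delta_0\le\delta+K^2\delta_0 .
$$
This proves calibration.

The first bound on $\hat s_{jk}$ follows from $\rho(j,k)\le s_{jk}$. The second follows from Bourgain's theorem [3], which states that every metric on $K\ge2$ points has $c_2(\rho)\le C\log K$. ∎

### A.4 Proof of Theorem 4

We need a hidden shift that accumulates along paths and is exactly consistent around every cycle. The following lemma is proved in Section C.3.

**Lemma 4.** *Let $M=(8m)^4$ and $\mu=\sqrt{2\log(8m)}$. For every $w\in V$, there is a hidden shift with*
$$
\psi_v=\mu\,d_G(v,w)\,\mathbf 1_{\mathcal A}\quad\text{for all }v\in V,
$$
*where $\mathcal A$ is an event of probability at least $3/4$.*

**Choice of graph.** When $K$ is below a universal constant, the theorem follows from Theorem 1. Otherwise, let $|V|$ be the largest even integer for which $|V|+m(8m)^4\le K$, where $m=3|V|/2$. Then $\log|V|\asymp\log K$.

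By [2], there is a universal $\chi\in(0,1]$ such that, for every large even $|V|$, some $3$-regular graph satisfies
$$
|\partial H|\ge\chi\min\{|H|,|V\setminus H|\}\qquad\text{for all }H\subseteq V.
$$
Here $\partial H$ is the set of edges leaving $H$. Use the design and windows of Section 3.2 on this graph, with $M=(8m)^4$.

**From edges to typical pairs.** A cut $H$ separates a fraction $2|H||V\setminus H|/|V|^2\le3|\partial H|/(\chi m)$ of the ordered pairs of vertices.

Given $U\in\mathbb R^V$ and $R>0$, construct a random cut as follows. Divide the real line into intervals of length $R$, with a uniform offset. Color the intervals by independent fair coins, and give vertex $v$ the color of the interval containing $U_v$. Two vertices are separated with probability $\frac12\min\{1,|U_v-U_w|/R\}$. Averaging the cut inequality gives
$$
\frac1{|V|^2}\sum_{v,w}\min\Big\{1,\frac{|U_v-U_w|}R\Big\}
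\le\frac3{\chi m}\sum_{a}\min\Big\{1,\frac{|U_{v_a}-U_{w_a}|}R\Big\}. \tag{8}
$$

Take $\eta=\chi/600$, and suppose that (5) holds. Set $R=6x_\eta\kappa/\eta$. By (6), each summand on the right of (8) has $\mathbb P_0$-expectation at most $9\eta$. Therefore
$$
\frac1{|V|^2}\sum_{v,w}\mathbb P_0(|U_v-U_w|\ge R)\le\frac{27\eta}\chi=0.045 .
$$

**A distant pair.** A ball of radius $\ell$ in a $3$-regular graph has at most $3\cdot2^\ell$ vertices. So at least half of the ordered pairs are at distance at least $\log_2(|V|/6)$. One of these pairs must satisfy
$$
\mathbb P_0(|U_v-U_w|\ge R)\le0.09 .
$$

By Lemma 4, we may apply Lemma 3 to this pair with
$$
b=\mu\,d_G(v,w)\ge c(\log K)^{3/2}.
$$
It follows that $R>b/(2000\bar\delta)$. Since $\eta$ is universal, this means that $\kappa>c(\log K)^{3/2}/\bar\delta$. Hence (5) fails at $\kappa=c(\log K)^{3/2}/\bar\delta$, which proves the theorem. ∎

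## B Proofs of the corollaries

### B.1 Proof of Corollary 1

In part (a) we have $\bar\delta\to0$, so the claim follows from Theorem 1. In part (b) we have $\bar\delta\asymp n^{-\alpha}$. Theorem 1 gives the lower bound, and Theorem 2 with $u=e_j-e_k$ gives the upper bound. ∎

### B.2 Proof of Corollary 2

Note first that $\mu=\sqrt{2\log(8m)}\asymp\sqrt{\log K}$.

**Part (a).** Define $\tilde\rho(v,w)=(N\,\mathbb E_0\hat s_{vw}^2)^{1/2}$. This is a Euclidean distance, since it is induced by the matrix $N\,\mathbb E_0\hat V$.

The standard errors of a Wald table obey the triangle inequality. Hence (3) gives $\tilde\rho\le6\kappa\,d_G$. In the other direction, Lemma 4 and the first claim of Lemma 3 give $\tilde\rho\ge c\mu\,d_G/\bar\delta$. By the definition of distortion, $c_2(G)\le C\kappa\bar\delta/\mu$.

**Part (b).** By Theorem 3, it suffices to show that $c_2(\rho)\le Cc_2(G)$.

Attach each arm $j$ to a vertex $o(j)$. A vertex is attached to itself, the selected candidate of edge $a$ to $w_a$, and the other candidates of $a$ to $v_a$. Put $\ell_j=0$ for vertices and $\ell_j=\sqrt Ns_{j,o(j)}$ for candidates. Define the metric
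$$
\rho'(j,k)=d_G(o(j),o(k))+\ell_j+\ell_k\qquad(j\ne k).
$$

Apart from the pairs in (3), two arms are active together only if they are candidates of the same edge. For such a pair, $\sqrt Ns_{jk}\to2\sqrt m$ as $\pi\to0$. For every remaining pair, $s_{jk}\ge(n\pi)^{-1/2}$, so that $\sqrt Ns_{jk}\to\infty$.

Once $\pi$ is small in terms of $K$, it follows that $\sqrt Ns_{jk}\ge\rho'(j,k)/3$ for all pairs. The triangle inequality and (3) then give
$$
\rho'/3\le\sqrt N\rho\le6\rho'.
$$

Let $f$ be an optimal embedding of $G$, and choose orthonormal vectors $\mathbf u_j$, one for each arm. The map $j\mapsto(f_{o(j)},\ell_j\mathbf u_j)$ has distances between $\rho'/\sqrt3$ and $c_2(G)\rho'$. This proves the claim. ∎

## C Auxiliary lemmas

### C.1 Proof of Lemma 1

We omit the pair from the notation. Direct calculation gives
$$
\mathbb E[W_i\mid\mathcal G_i]=0,\qquad
\mathbb E[W_i^2\mid\mathcal G_i]=1,\qquad
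|W_i|\le\pi^{-1/2},\qquad
\mathbb E[W_iy_i\mid\mathcal G_i]=\lambda_i\Delta.
$$
Thus $T=|I|^{-1/2}\sum_{i\in I}(W_iy_i-\lambda_i\Delta)$ is a sum of martingale differences, and $\mathbb ET^2\le1+4r^2\le2$.

Write $T=T_1+T_2$, where $T_1=|I|^{-1/2}\sum_{i\in I}W_i\varepsilon_i$. The remainder $T_2$ is also a sum of martingale differences, and $\mathbb ET_2^2\le4r^2$.

We use the Heyde–Brown inequality [8]. If martingale differences $X_i$ have conditional variances summing to one, then the distribution function of $\sum_iX_i$ is within $C(\sum_i\mathbb EX_i^4)^{1/5}$ of $\Phi$. For $T_1$, the sum of fourth moments is at most $\nu/(\pi|I|)$.

Adding $T_2$ increases the distance to $\Phi$ by at most $x+4r^2/x^2$, for any $x>0$. Taking $x=r^{2/3}$ completes the proof. ∎

### C.2 Proof of Lemma 2

**Construction.** Draw the hidden shift and, independently, a uniform $\beta$. Let $\theta$ be the target component of $\beta$. Draw the arms according to the design with schedule $\omega$, and draw independent standard normal noise.

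For each candidate $(a,l)$, add a constant to its noise values in tournament $a$ so that their average becomes $\zeta_{al}/\sqrt N$. Let $X$ be the dataset generated from $\beta$ and this noise.

**The first law.** Let $N_{al}$ be the number of draws of candidate $(a,l)$ in its tournament. The average of a Gaussian sample is independent of the centered residuals. So the construction differs from $\mathbb P_0$ only in that these averages have conditional variance $1/N$ in place of $1/N_{al}$. The total variation distance is at most
$$
C\sum_{a,l}\mathbb E\Big|\frac{N_{al}}N-1\Big|=O_K(\pi+n^{-1/2})=O_K(\sqrt\pi). \tag{9}
$$
This bound also covers the event that some $N_{al}$ is zero. By the same argument, the construction with $(\zeta',\omega)$ in place of $(\zeta,\omega)$ is within $O_K(\sqrt\pi)$ of $\mathbb P_q$.

**Shifting the parameter.** Subtract a constant from $\psi$ so that $\psi_0=0$. Extend $\psi$ to a shift $\Psi$ of all the coordinates of $\beta$, as follows:

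- candidate $(a,l)$ is shifted by $\psi_{v_a}+\zeta_{al}-\zeta'_{al}$;
- the intercept of tournament $a$ is shifted by $-\psi_{v_a}$;
- the intercept of duel $a$ is shifted by $-\psi_{w_a}$;
- arms that are never active are not shifted.

By (4), the selected candidate of edge $a$ is shifted by $\psi_{w_a}$. Since $G$ is connected, (4) also shows that $\mathbb E\|\Psi\|_\infty=O_K(1)$.

Put $\beta'=\beta+\Psi/\sqrt N$, and let $\theta'$ be its target component. The identity in the lemma then holds.

**The second law.** Keep $X$ fixed, and recompute its noise using $\beta'$. There are three cases.

1. For a candidate in its own tournament, the average noise becomes $\zeta'_{al}/\sqrt N$. The centered residuals are unchanged.
2. For every other draw of an active arm, the shifts of the arm and the intercept cancel.
3. For a draw of an inactive arm, the noise changes by at most $2\|\Psi\|_\infty/\sqrt N$.

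Condition on the hidden shift and on all the arms. Then $\beta'$ is uniform on a translated cube and is independent of the recomputed noise. Removing the translation changes its law by $O_K(\|\Psi\|_\infty/(r\sqrt N))$ in total variation.

Let $n_{\mathrm{in}}$ be the number of draws of inactive arms. Their recomputed noise is Gaussian with identity covariance. Removing its mean changes the law by at most $\|\Psi\|_\infty(n_{\mathrm{in}}/N)^{1/2}$.

Given the hidden shift, $n_{\mathrm{in}}$ has mean at most $Kn\pi$. Also $r\sqrt n\ge\pi^{-1/2}$ by (PIL). Both changes therefore have expectation $O_K(\sqrt\pi)$.

After these two changes, we have exactly the original construction with $(\zeta',\omega)$ in place of $(\zeta,\omega)$. The remark following (9) completes the proof. ∎

### C.3 Proof of Lemma 4

Put $g_a=d_G(v_a,w)-d_G(w_a,w)\in[-1,1]$, and define
$$
\Gamma=2e^{3\mu^2/2}=2(8m)^3,\qquad p_*=\big\{1-(1-1/\Gamma)^{M-1}\big\}^m .
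$$
Since $(M-1)/\Gamma\ge\log(8m)$, we have $p_*\ge7/8$.

Draw a standard Gaussian array $\zeta$ and an independent uniform schedule $\omega$, and set $\xi_a=\zeta_{a,\omega_a}$. Then $\xi$ is standard Gaussian and independent of $\omega$.

Let $\mathcal A$ be the event that $\|\xi\|_\infty\le\mu$ and that an independent coin with success probability $p_*$ succeeds. Because $2m\bar\Phi(\mu)\le me^{-\mu^2/2}=1/8$, we have $\mathbb P(\mathcal A)\ge3/4$. Define
$$
\xi'=\xi+\mu g\,\mathbf 1_{\mathcal A}.
$$

It suffices to select one entry from each row of some standard Gaussian array so that the positions and the selected values have the joint law of $(\omega,\xi')$. We can then draw $\zeta'$ from the conditional law of that array, given that its positions and selected values equal $(\omega,\xi')$. The resulting $\zeta'$ is standard Gaussian and satisfies (4).

**Target densities.** Let
$$
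\xi^*=\xi+\mu g\,\mathbf 1\{\|\xi\|_\infty\le\mu\},\qquad J=\{a:|\xi_a|>\mu\}.
$$
Given $J$, the coordinates of $\xi^*$ are independent. We claim that each has a density $f_{a,J}\le\Gamma$ with respect to the standard normal law.

If $J$ is empty, the coordinate is a truncated normal shifted by $\mu g_a$. At the point $x+\mu g_a$, where $|x|\le\mu$, its density is
$$
\frac{\exp(x\mu g_a+\mu^2g_a^2/2)}{1-2\bar\Phi(\mu)}\le2e^{3\mu^2/2}.
$$
If $J$ is not empty, the coordinate is a standard normal conditioned on $\{|x|\le\mu\}$ or on its complement. Both events have probability at least $e^{-3\mu^2/2}$, because $\mu\ge1$. This proves the claim.

**Rejection sampling.** Take a fresh standard Gaussian array and an independent copy of $J$. In row $a$, inspect the first $M-1$ entries in order. Accept an entry $x$ with probability $f_{a,J}(x)/\Gamma$, and stop at the first acceptance.

If every row has an acceptance, select the accepted entries. Otherwise, select the last entry of every row.

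Each inspection succeeds with probability $1/\Gamma$, whatever the value of $J$. So the first case has probability $p_*$ and is independent of $J$. In that case the selected vector has the law of $\xi^*$. In the second case it is standard Gaussian, because the last column was never inspected. The selected vector therefore has exactly the law of $\xi'$.

Finally, apply an independent uniform permutation to each row. The array remains standard Gaussian, and the selected positions become uniform and independent of the selected values. This gives the required joint law. ∎
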